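\documentclass[a4paper,10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\st}{st}

\begin{document}

\title{Nonnegative Polynomials with no Bernstein Certificate on Rationally Curved Simplices:\\ the Exact Degrees and Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give nonnegative polynomials with a single zero on the simplex that have no Bernstein certificate of nonnegativity, even if one may combine degree elevation, multipliers with nonnegative Bernstein coefficients, and finite covers by rational B\'ezier simplices. Such a polynomial of degree at most $d$ in $n$ variables exists if and only if $n\geq3$, $d\geq4$ and $nd\geq20$. For all other $(n,d)$, every nonnegative polynomial with finitely many zeros on the simplex is certified, without multipliers, on finitely many possibly overlapping rational B\'ezier simplices.
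\end{abstract}

\section{Introduction}
A simple way to prove a polynomial inequality on a simplex is to inspect the signs of the Bernstein coefficients. For strictly positive polynomials this test succeeds after degree elevation or subdivision \cite{Leroy}. Polynomials with zeros, such as Lyapunov functions, are more delicate.

Certificates in the presence of zeros are studied in \cite{CPR,Schweighofer}, and multipliers with nonnegative coefficients in \cite{Handelman,MS}. The closest earlier result is due to Sloth \cite{Sloth}. He found a bivariate quartic sum of squares, with a single zero, that has a negative Bernstein coefficient of degree four on some triangle of every triangulation. His obstruction disappears when a multiplier is allowed (Example~\ref{ex:sloth}). One may also change variables nonlinearly before inspecting coefficients, as is done in \cite{Schwartz}. Analytic changes of variables turn every nonzero polynomial locally into a monomial times a unit \cite{BM}, so one might expect rational changes of variables to give a complete method.

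We show that they do not, and we determine exactly when they fail. We consider \emph{curved certificates}, which allow rational B\'ezier simplices of any degree and dimension, together with degree elevation and multipliers. The least degree of a polynomial that is nonnegative on the $n$-simplex and has no curved certificate is as follows.
\begin{center}
\begin{tabular}{l|ccccc}
 & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $n\geq5$\\\hline
finitely many zeros on the simplex & none & none & $7$ & $5$ & $4$\\
arbitrary zero set & none & $6$ & $4$ & $4$ & $4$
\end{tabular}
\end{center}
For $n\geq5$ the counterexample is, like Sloth's, a quartic sum of squares with one real zero. In the plane we also give a sum of squares with one zero that defeats all curved certificates whose cells are nonsingular.

The obstruction behind the table is a curve of genus one, which in the first row is hidden among the directions at the zero. The matching existence proof follows Zariski's method of local uniformization \cite{Zariski}, with the added requirement that every chart be a birational coordinate system. Its planar part rests on classical results, and the main work concerns sextics in three variables and quartics in four. It gives no bound on the number or degree of the cells, and the cells may overlap.

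Curved certificates are defined in Section~\ref{sec:prelim}. Section~\ref{sec:counter} contains the counterexamples, and Section~\ref{sec:exist} shows that their degrees are minimal. Auxiliary lemmas are collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\triangle=\{x\in\RR^n: x_i\geq0,\ \sum x_i\leq1\}$. Let $\Sigma\subset\RR^k$ be a $k$-simplex with barycentric coordinates $\lambda_0,\dots,\lambda_k$. The Bernstein coefficients of degree $d$ of a polynomial are its coordinates in the basis $\binom{d}{\alpha}\lambda^\alpha$, $|\alpha|=d$. We call a polynomial \emph{B-nonnegative} on $\Sigma$ if these coefficients are all nonnegative for some $d$. Sums and products of B-nonnegative polynomials are B-nonnegative, and a nonzero one is positive in the interior of $\Sigma$.

\begin{definition}[Cell]
A \emph{cell} is a rational map $\varphi=(p_1,\dots,p_n)/w$ that sends the interior of a simplex $\Sigma\subset\RR^k$ into $\triangle$. Here $k$ is arbitrary, $p_1,\dots,p_n,w$ are real polynomials, and $w\neq0$ is B-nonnegative on $\Sigma$. The cell \emph{certifies} $P$ if $P\circ\varphi=a/b$, where $a$ and $b\neq0$ are B-nonnegative on $\Sigma$.
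\end{definition}

\begin{definition}[Curved Certificate]
A \emph{curved certificate} for $P$ is a finite family of cells that certify $P$ and whose images have dense union in $\triangle$. It is \emph{simple} if, for each cell, $k=n$, the map $\varphi$ is birational, $w$ has positive Bernstein coefficients, and $w^{\deg P}\,P\circ\varphi$ is B-nonnegative.
\end{definition}

A curved certificate proves that $P\geq0$ on $\triangle$. Certificates obtained by subdivision and degree elevation are special cases, with $\varphi$ affine and $w=b=1$. A simple certificate is a cover of $\triangle$ by closed rational B\'ezier simplices with positive weights, and it uses no multiplier.

The substitution $T_i=\lambda_i/\lambda_0$ identifies the interior of $\Sigma$ with $\RR_{>0}^k$. We may therefore equivalently take cells to be defined on $\RR_{>0}^k$, with $w,a,b$ polynomials in $T$ that have nonnegative coefficients. We call these \emph{orthant coordinates}.

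\begin{example}\label{ex:sloth}
With $g=\lambda_0\lambda_1$ and $h=\lambda_2^2$, the polynomial of \cite{Sloth} is
\[
P=18g^2-12gh+30h^2+12\lambda_0\lambda_1^2\lambda_2+3\lambda_1^4 .
\]
Since $(g+h)(18g^2-12gh+30h^2)=18g^3+6g^2h+18gh^2+30h^3$, the product $(g+h)P$ is B-nonnegative. Hence the identity map alone is a curved certificate for $P$.
\end{example}

\section{Counterexamples}\label{sec:counter}
Consider the forms
\begin{align*}
F_3&=(X_1^3+X_2^3-X_3^3)^2,\\
F_4&=(X_1^2+X_2^2-X_3^2)^2+(X_1^2-X_2^2-X_4^2)^2,
\end{align*}
and the polynomials
\begin{align*}
P_3&=F_3+(X_1+X_2+X_3)^7,\\
P_4&=F_4+(X_1+X_2+X_3+X_4)^5,\\
P_n&=F_4+(X_5-X_1^2-X_2^2-X_3^2-X_4^2)^2+X_5^4+\sum_{i=6}^nX_i^2\qquad(n\geq5).
\end{align*}
Each $P_n$ is positive on $\triangle\subset\RR^n$ except at the origin. For $n\geq5$ the origin is its only zero in $\RR^n$.

\begin{theorem}\label{thm:counter}
For every $n\geq3$, the polynomial $P_n$ has no curved certificate.
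\end{theorem}

\begin{proof}
Put $P=P_n$, $m=\min(n,4)$, $F=F_m$, $e=\deg F$ and $\ell=X_1+\dots+X_m$. Let $r=7,5,8$ for $n=3$, $n=4$, $n\geq5$, respectively, so that $r>e$.

The forms that are squared in $F$ define a smooth projective curve $E$ of genus one. For $m=3$ it is the Fermat cubic. For $m=4$ it is an intersection of two quadrics whose gradients are dependent only at the coordinate points, and these do not lie on $E$. In both cases the set
\[
Y=\{y\in\RR^m_{\geq0}:\ell(y)=1,\ F(y)=0\}
\]
is infinite. We use two properties of $P$.
\begin{itemize}
\item[(i)] There is a constant $C$ with $F+\ell^r\leq CP$ on $\triangle$.
\item[(ii)] For $y\in Y$ and small $\varepsilon>0$, some $x\in\triangle$ has $(x_1,\dots,x_m)=\varepsilon y$ and $P(x)\leq\varepsilon^r$.
\end{itemize}
Both are clear for $n\leq4$. For $n\geq5$ put $q=X_1^2+\dots+X_4^2$, so that $\ell^2/4\leq q\leq\ell^2\leq1$ on $\triangle$. Comparing $X_5$ with $q/2$ gives $(X_5-q)^2+X_5^4\geq q^4/16$, which proves (i). For (ii), take $x_5=q(\varepsilon y)$ and $x_i=0$ for $i>5$.

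Suppose that $P$ has a curved certificate, and fix $y\in Y$. By (ii) and density, there are a cell $\varphi=p/w$ of the certificate, in orthant coordinates, and points $T^{(j)}\in\RR_{>0}^k$ such that along $\varphi(T^{(j)})$
\begin{equation}\label{eq:seq}
0<\ell\to0,\qquad X_i/\ell\to y_i\quad(i\leq m),\qquad P\leq2\ell^r .
\end{equation}
Write $P\circ\varphi=a/b$ with nonnegative coefficients, and put
\[
L=p_1+\dots+p_m,\qquad U=L^rb,\qquad V=aw^r .
\]
These polynomials are nonzero. By (i), and because $\varphi$ maps into $\triangle$, on $\RR^k_{>0}$ we have
\begin{equation}\label{eq:ineq}
0\leq p_i\leq L\leq w\quad(i\leq m),\qquad 0\leq U\leq CV,\qquad 0\leq F(p)\,b\,w^{r-e}\leq CV .
\end{equation}

Apply Lemma~\ref{lem:limit} to the exponents that occur in $p_1,\dots,p_m,L,w,U,V$. It gives a subsequence, a weight $\omega\in\RR^k$ and a point $\tau\in\RR_{>0}^k$. Let $\ord g$ be the least $\omega$-weight of a term of $g$, with $\ord0=\infty$, and let $\ini g$ be the sum of the terms of that weight. If $|g|\leq Ch$ on $\RR^k_{>0}$, then $\ord g\geq\ord h$, as one sees by substituting $T_i=c_i\varepsilon^{\omega_i}$ with generic $c_i>0$. Moreover, if $g,h$ are in the above list, $\ord g\geq\ord h$ and $(\ini h)(\tau)\neq0$, then the lemma gives
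\begin{equation}\label{eq:lim}
\frac{g(T^{(j)})}{h(T^{(j)})}\longrightarrow\frac{\tilde g(\tau)}{(\ini h)(\tau)},
\end{equation}
where $\tilde g$ is the part of $g$ of weight $\ord h$.

The polynomials $V$ and $w$ have nonnegative coefficients, so their initial forms are positive at $\tau$. By \eqref{eq:seq}, $U/V\geq1/2$ along the sequence. Thus \eqref{eq:ineq} and \eqref{eq:lim} give $\ord U=\ord V$ and $(\ini U)(\tau)\neq0$. It follows that $(\ini L)(\tau)\neq0$. Since $L/w\to0$, we then have $\ord L>\ord w$.

For $i\leq m$ we have $\ord p_i\geq\ord L$. Let $\pi_i$ be the part of $p_i$ of weight $\ord L$. By \eqref{eq:seq} and \eqref{eq:lim},
\begin{equation}\label{eq:y}
y=\pi(\tau)/(\ini L)(\tau).
\end{equation}
The last inequality in \eqref{eq:ineq} gives
\[
\ord F(p)\geq\ord V-\ord b-(r-e)\ord w=r\ord L-(r-e)\ord w>e\ord L .
\]
The part of $F(p)$ of weight $e\ord L$ is $F(\pi)$. Hence $F(\pi)=0$ identically, and $(\pi_1:\dots:\pi_m)$ is a rational map from affine space to $E$. Such a map is constant, by L\"uroth's theorem applied to its restrictions to lines. By \eqref{eq:y}, its value is $y$.

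Thus $y$ is determined by $\pi$. But there are finitely many cells, and each $\pi_i$ is the sum of a subset of the terms of $p_i$. So $Y$ is finite, a contradiction.
\end{proof}

\begin{corollary}\label{cor:counter}
For $n\geq2$ there is a sextic, and for $n\geq3$ a quartic, that is nonnegative on $\triangle$ and has no curved certificate.
\end{corollary}

\begin{proof}
For $m=3,4$, let $\tilde F=F_m(X_1,\dots,X_{m-1},1-X_1-\dots-X_{m-1})$ and $e=\deg F_m$. Suppose that $\tilde F$ has a curved certificate in some dimension $n\geq m-1$. Projecting the cells gives one in dimension $m-1$. For each of its cells $\varphi$, in orthant coordinates, put
\[
\Phi(T,S)=s\cdot\Bigl(\varphi(T),\,1-\sum_i\varphi_i(T)\Bigr),\qquad s=\frac{S}{1+S}.
\]
Then $P_m\circ\Phi=s^e(\tilde F\circ\varphi+s)$. The cells $\Phi$ form a curved certificate for $P_m$, contrary to Theorem~\ref{thm:counter}.
\end{proof}

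In the plane, an isolated zero is still an obstruction if the cells are not allowed to degenerate. Call a cell \emph{nonsingular} if $k=n$ and neither $w$ nor the Jacobian determinant of $\varphi$ vanishes on the closed simplex $\Sigma$. The cells of an ordinary triangulation are nonsingular.

\begin{proposition}
The polynomial $P=(X_2^2-X_1^3)^2+X_2^6$, whose only real zero is the origin, has no curved certificate consisting of nonsingular cells.
\end{proposition}

\begin{proof}
Put $\gamma_0(\varepsilon)=(\varepsilon^2,\varepsilon^3)$ and $\gamma_1(\varepsilon)=(\varepsilon^2,\varepsilon^3+\varepsilon^4)$. In such a certificate the compact sets $\varphi(\Sigma)$ cover $\triangle$. So some cell has an analytic local inverse $\psi$ at the origin with $\psi(\gamma_0(\varepsilon_j))\in\Sigma$ for a sequence $\varepsilon_j\downarrow0$.

For each barycentric coordinate $\lambda_i$ of $\Sigma$, the function $\lambda_i\circ\psi$ has nonzero differential. Hence $\lambda_i\circ\psi\circ\gamma_0$ has order at most $3$ in $\varepsilon$. Its leading coefficient is positive, and $\lambda_i\circ\psi\circ\gamma_1$ has the same leading term. Every nonzero B-nonnegative polynomial therefore has the same order along $\psi\circ\gamma_0$ and $\psi\circ\gamma_1$. So $P\circ\gamma_0$ and $P\circ\gamma_1$ have the same order. But their orders are $18$ and $14$.
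\end{proof}

\section{Certificates in the Remaining Cases}\label{sec:exist}
The following theorem, together with Theorem~\ref{thm:counter} and Corollary~\ref{cor:counter}, establishes the table in the introduction.

\begin{theorem}\label{thm:exist}
Let $P\neq0$ be nonnegative on $\triangle\subset\RR^n$ and have degree $d$. Then $P$ has a simple curved certificate in each of the following cases.
\begin{itemize}
\item[(a)] $n=1$; or $d\leq3$; or $n=2$ and $d\leq5$.
\item[(b)] $P$ has finitely many zeros in $\triangle$, and in addition $n=2$; or $n=3$ and $d\leq6$; or $n=4$ and $d\leq4$.
\end{itemize}
\end{theorem}

We shall construct a cell around every generic point with coordinates in a real closed field $R\supset\RR$, and conclude by compactness. We first fix the language, which is also used in the appendix.

For $a,b\in R(\sqrt{-1})$, write $a\preceq b$ if $|a|\leq c|b|$ for some real $c>0$, and $a\prec b$ if this holds for every real $c>0$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\sim b$ if $a-b\prec b$. For tuples, $\sim$ is meant coordinatewise. An element $a$ is \emph{bounded} if $a\preceq1$ and \emph{infinitesimal} if $a\prec1$. A bounded $a\in R$ differs by an infinitesimal from a unique real number $\st a$.

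\begin{definition}[Chart]
A \emph{chart} is a tuple $t$ of positive infinitesimals of $R$ that are algebraically independent over $\RR$. Its local ring is
\[
\OO_t=\{g(t)/h(t): g,h\text{ real polynomials},\ h(0)\neq0\}.
\]
An element is \emph{monomial in $t$} if it is $t^\alpha$ times a unit of $\OO_t$, with all $\alpha_i\geq0$. A \emph{refinement} of $t$ is a chart $t'$ with $\RR(t')=\RR(t)$ in which every $t_i$ is monomial.
\end{definition}

The units of $\OO_t$ are its non-infinitesimal elements. Since $\OO_t$ is factorial, divisors of monomial elements are monomial. Under refinement $\OO_t$ grows and monomial elements stay monomial. If $z\in R$ is bounded and transcendental over $\RR(t)$, to \emph{adjoin} $z$ means to pass to the chart $(t,|z-\st z|)$, in which $z$ is monomial.

\begin{definition}[Resolvable Polynomial]
Let
\[
\Omega_n=\{x\in R^n_{>0}:1\succ x_1\succ\dots\succ x_n\}.
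\]
A \emph{flag point} is a point $x\in\Omega_n$ whose coordinates are algebraically independent over $\RR$. Its \emph{flag chart} is $(x_1,x_2/x_1,\dots,x_n/x_{n-1})$. A real polynomial $P$ is \emph{resolvable at $x$} if $x_1,\dots,x_n$ and $P(x)$ are monomial in some chart $t$ with $\RR(t)=\RR(x)$.
\end{definition}

The basic tool is Lemma~\ref{lem:dom}: a sum of monomial elements without cancellation becomes monomial after refinement. A \emph{shear} replaces $x_i$ by $x_i-\nu_ix_n$ for $i<n$, with $\nu_i\in\RR$, and rewrites $P$ in the new coordinates. It preserves $\Omega_n$ and the relation $\sim$ on it. By Lemma~\ref{lem:dom}, it does not affect resolvability. If $P$ vanishes to order exactly $k$ at the origin, then after a generic shear the coefficient of $X_n^k$ is nonzero.

Relative to a chart $(t_1,t_2)$, an element $g\in R$ is \emph{tame} if $g\succeq(t_1t_2)^N$ for some positive integer $N$, and \emph{flat} otherwise.

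\begin{proposition}\label{prop:three}
Let $u\in\Omega_3$ be a flag point. Let $D$ be a real polynomial of degree at most $6$ and of order $k$ at the origin, with $D(u')>0$ for all $u'\sim u$. Assume that, for some $N$,
\[
D(u)\succeq u_2^N\ \text{ if }k\leq2,\qquad D(u)\succeq u_3^N\ \text{ if }k\geq3 .
\]
Then $D$ is resolvable at $u$.
\end{proposition}

\begin{proof}
Let $k\leq2$. After a shear, $D(0,0,Z)$ has order $k$. Take $t=(u_1,u_2/u_1)$, $z=u_3$ and $H(Z)=D(u_1,u_2,Z)$. Then $H(z)$ is tame and $H(z)\succeq z^N$. Lemmas~\ref{lem:center}(b) and~\ref{lem:lift} give the claim.

Let $k\geq3$. Put $z=u_1$ and $y=(u_2/u_1,u_3/u_1)$, a flag point in $\Omega_2$. If $D_j$ is the homogeneous part of $D$ of degree $j$, then
\[
D(u)=z^kH(z),\qquad H(Z)=\sum_{j=k}^6D_j(1,y)Z^{j-k}.
\]
Here $\deg H\leq3$, and $H(z')>0$ for $z'\sim z$. By Lemmas~\ref{lem:center}(a) and~\ref{lem:lift}, it suffices to find a chart generating $\RR(y)$ in which $y_1,y_2$ are monomial and $H(z)$ is tame. Since $H(z)\succeq D(u)\succeq(zy_2)^N$, the last condition holds whenever $z$ is tame.

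We may therefore assume that $z$ is flat in the flag chart of $y$. Put $Q=D_k(1,\cdot)$, a nonzero polynomial of degree at most $k$. For $y'\sim y$, the value $Q(y')$ differs from $z^{-k}D(z,zy')>0$ by a flat element, and the two are equal if $k=6$. By Lemma~\ref{lem:plane}, there is a chart generating $\RR(y)$ in which $y_1,y_2,Q(y)$ are monomial. In this chart either $z$ is tame, or $z$ is flat and $H(z)\sim Q(y)$. In both cases $H(z)$ is tame.
\end{proof}

An isolated zero enters through the following condition on $P$:
\begin{equation}\label{eq:loj}
\text{there is }N\text{ such that }P(x')\geq(x_1')^N\text{ for all }x'\in\Omega_n .
\end{equation}
It is invariant under shears. By Proposition~\ref{prop:three}, a polynomial of degree at most $6$ in three variables that satisfies \eqref{eq:loj} is resolvable at every flag point.

\begin{proposition}\label{prop:four}
A real polynomial $P$ of degree at most $4$ in four variables that satisfies \eqref{eq:loj} is resolvable at every flag point $x$.
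\end{proposition}

\begin{proof}
If $P(0)\neq0$, then $P(x)$ is a unit in the flag chart. Suppose that $P$ has order $1$. After a shear, $P=Q(X_1,X_2,X_3)+X_4g$ with $g(0)\neq0$. By continuity $Q$ satisfies \eqref{eq:loj}, so it is resolvable at $(x_1,x_2,x_3)$. If $g(0)>0$, both summands are positive at $x$. If $g(0)<0$, then $x_4\prec Q(x)$, because $P(x_1,x_2,x_3,cx_4)>0$ for all real $c>0$. In both cases $Q(x)\preceq P(x)$ and $x_4\preceq P(x)$. Adjoin $x_4$ and apply Lemma~\ref{lem:dom}.

Now let the order be at least $2$. Put $s=x_1$ and $u=(x_2,x_3,x_4)/x_1$, a flag point in $\Omega_3$. Then
\[
P(x)=s^2G(s,u),\qquad G(s,u)=A(u)+sB(u)+s^2C(u),
\]
where $A,B,C\in\RR[U_1,U_2,U_3]$ have degrees at most $2,3,4$. We must make $s$, the $u_i$ and $G(s,u)$ monomial. Start from the flag chart of $u$ with $s$ adjoined.

By \eqref{eq:loj}, $G(s',u')\geq(s')^N$ for all $u'\in\Omega_3$ and all positive infinitesimals $s'$. Letting $s'\to0$ shows that $A\geq0$ on $\Omega_3$. By Lemma~\ref{lem:cubic}, every term of $A$ at $u$ is $\preceq A(u)$. Letting $u'\to0$ shows that $A(0),B(0),C(0)$ are not all zero, and that the first nonzero one is positive. If $A(0)>0$, then $G(s,u)$ is a unit. If $A(0)=0<B(0)$, then $G(s,u)$ is $A(u)$ plus $s$ times a positive unit, and Lemma~\ref{lem:dom} applies. So assume that $A(0)=B(0)=0<C(0)$.

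Put $D=4AC-B^2$, which has degree at most $6$. If $u'\in\Omega_3$ and $B(u')<0$, then $s'=-B(u')/(2C(u'))$ is a positive infinitesimal and $D(u')=4C(u')G(s',u')$. Hence
\begin{equation}\label{eq:disc}
B(u')<0\quad\Longrightarrow\quad D(u')>0\ \text{ and }\ D(u')\succeq B(u')^N .
\end{equation}
Let $\beta$ be the largest absolute value of a term of $B$ at $u$, with $\beta=0$ if $B=0$.

\emph{The cases without cancellation.} Suppose that $\beta>0$ and $A(u)\prec\beta^2$. Let $u'=(c_1u_1,c_2u_2,c_3u_3)$ with real $c_i>0$. Then $A(u')\prec\beta^2$, so \eqref{eq:disc} forces $\st(B(u')/\beta)\geq0$. Lemma~\ref{lem:cubic} gives $0<B(u)\asymp\beta$. All three summands of $G(s,u)$ are then nonnegative, and Lemma~\ref{lem:dom} applies. We may thus assume that $\beta^2\preceq A(u)$. Then $s\beta\preceq A(u)+s^2$, so Lemma~\ref{lem:dom} applies again unless $G(s,u)\prec A(u)+s^2$.

\emph{The remaining case.} Now $-sB(u)\sim A(u)+s^2C(u)$. So $B(u)<0$ and
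\[
A(u)+s^2\preceq sB(u)\preceq s\beta\preceq s\sqrt{A(u)} ,
\]
which implies
\begin{equation}\label{eq:scale}
s\asymp B(u)\asymp\beta\asymp\sqrt{A(u)} .
\end{equation}
For $u'\sim u$ it follows that $B(u')\sim B(u)<0$. By \eqref{eq:disc}, $D(u')>0$ for these $u'$, and $D(u)\succeq\beta^N\succeq u_3^{3N}$.

We claim that $D$ is resolvable at $u$. If some term of $B$ does not involve $U_3$, then $\beta\succeq u_2^3$, and Proposition~\ref{prop:three} applies. Otherwise $U_3$ divides $B$, so by \eqref{eq:scale} every term of $A$ at $u$ is $\preceq u_3^2$. Then $A$ is a constant multiple of $U_3^2$, and $U_3^2$ divides $D$. Either $D$ has order at least $3$ and Proposition~\ref{prop:three} applies, or $D(u)$ is $u_3^2$ times a unit. This proves the claim.

Choose a chart generating $\RR(u)$ in which the $u_i$ and $D(u)$ are monomial. By \eqref{eq:scale} and Lemma~\ref{lem:dom}, we may assume that $B(u)$ is monomial as well. Adjoin $\sigma=2C(u)s+B(u)$. Then
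\[
s=\frac{\sigma-B(u)}{2C(u)},\qquad G(s,u)=\frac{\sigma^2+D(u)}{4C(u)} .
\]
Here $C(u)$ is a unit, $\sigma\preceq s$, $B(u)\preceq s$ and $D(u)>0$. Lemma~\ref{lem:dom} makes both expressions monomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $\mathcal C$ be the family of compact sets $\varphi(\Sigma)$, where $\varphi$ runs over the cells allowed in a simple certificate for $P$. Suppose that no finite subfamily covers $\triangle$. The complement of a finite union of members of $\mathcal C$ is then nonempty and open in $\triangle$, so it lies in no algebraic hypersurface. Hence some ultrafilter $\mathcal U$ on $\triangle$ contains the complements of all members of $\mathcal C$ and of all algebraic hypersurfaces.

Let $R=\RR^\triangle/\mathcal U$ be the ultrapower, a real closed field. Let $\xi\in R^n$ be the class of the identity map of $\triangle$. Its coordinates are bounded and algebraically independent over $\RR$, and its barycentric coordinates $\lambda_i(\xi)$ are positive.

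The real span of the $\xi_i-\st\xi_i$ has a basis $x\in\Omega_n$. To find one, choose a basis vector of largest absolute value, subtract real multiples of it from the others to make them infinitely smaller, repeat with the others, and adjust signs. Thus $\xi$ becomes a flag point $x$ in real affine coordinates with origin $\st\xi$. We write $P$ in these coordinates.

On $\Omega_n$, a nonzero real affine function has the sign of its first nonzero coefficient, starting from the constant term. So all $\lambda_i$ are positive on $\Omega_n$, and $P\geq0$ there. In case (b), the \L ojasiewicz inequality \cite[Section~2.6]{BCR} gives $P(X)\geq c\|X\|^N$ for real $X\in\triangle$ near the new origin, with some $c>0$. This inequality transfers to $R$ and yields \eqref{eq:loj} after $N$ is increased.

In every case $P$ is resolvable at $x$. For $n=1$ this is trivial. For $d\leq3$ use Lemmas~\ref{lem:cubic} and~\ref{lem:dom}. For $n=2$ use Lemma~\ref{lem:plane}. The other two cases are Propositions~\ref{prop:three} and~\ref{prop:four}.

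Let $t$ be the resulting chart. By Lemma~\ref{lem:dom}, we may assume that the $\lambda_i(\xi)$ are also monomial in $t$. Write $\xi=\varphi(t)$ with $\varphi=p/w$ and $w(0)>0$. The map $\varphi$ is birational, since $\RR(t)=\RR(\xi)$. Each of the polynomials
\[
w,\qquad w\cdot(\lambda_i\circ\varphi),\qquad w^d\cdot(P\circ\varphi)
\]
takes a positive monomial value at $t$, so it has the form $T^\alpha g(T)$ with $g$ a polynomial and $g(0)>0$. As the real number $\delta$ decreases to $0$, the Bernstein coefficients of $g$ on $\Sigma=\delta\triangle$ tend to $g(0)$. For small $\delta$, all the displayed polynomials are therefore B-nonnegative on $\Sigma$, and $w$ has positive Bernstein coefficients. Thus $\varphi(\Sigma)\in\mathcal C$.

Finally, $t$ lies in the ultrapower of $\Sigma$, so $\xi$ lies in the ultrapower of $\varphi(\Sigma)$. This means that $\varphi(\Sigma)\in\mathcal U$, a contradiction.
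\end{proof}

\appendix
\section{Useful Results}\label{app}
Lemmas~\ref{lem:limit} and~\ref{lem:dom} are standard facts about monomials, proved here in the form we need. For the second, compare \cite{Zariski} and \cite[Section~6]{LMSS}.

\begin{lemma}\label{lem:limit}
Let $S\subset\mathbb Z^k$ be finite and let $T^{(j)}$ be a sequence in $\RR^k_{>0}$. There are a subsequence, $\omega\in\RR^k$ and $\tau\in\RR^k_{>0}$ with the following property. For $\alpha,\gamma\in S$, the ratio $(T^{(j)})^{\alpha-\gamma}$ tends to $0$, $\tau^{\alpha-\gamma}$ or $\infty$ according as $\langle\alpha-\gamma,\omega\rangle$ is positive, zero or negative.
\end{lemma}

\begin{proof}
Pass to a subsequence along which all the ratios converge in $[0,\infty]$. Let $W$ be the span of the differences $\alpha-\gamma$ with limit in $(0,\infty)$. The orthogonal projection of $\log T^{(j)}$ to $W$ converges; call its limit $\log\tau$. Take for $\omega$ the projection of $-\log T^{(j)}$ to $W^\perp$, for one sufficiently large $j$.
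\end{proof}

\begin{lemma}\label{lem:dom}
Let $t$ be a chart and let $g=\sum_ig_i\mu_i\neq0$ be a finite sum, where $g_i\in\OO_t$, each $\mu_i$ is monomial in $t$, and $\mu_i\preceq g$. Then $g$ is monomial in a refinement of $t$.
\end{lemma}

\begin{proof}
We first show that a bounded Laurent monomial $t^\alpha$ is monomial in a refinement. Suppose that $\alpha$ has entries of both signs, with a largest entry $\alpha_i$ and a smallest entry $\alpha_j$.
\begin{itemize}
\item If $t_i\prec t_j$, replace $t_i$ by $t_i/t_j$. The pair $(\alpha_i,\alpha_j)$ becomes $(\alpha_i,\alpha_i+\alpha_j)$.
\item If $t_j\prec t_i$, replace $t_j$ by $t_j/t_i$. The pair becomes $(\alpha_i+\alpha_j,\alpha_j)$.
\item If $t_i\asymp t_j$, replace $t_i$ by $|t_i/t_j-\st(t_i/t_j)|$. Up to a unit factor, the pair becomes $(0,\alpha_i+\alpha_j)$.
\end{itemize}
Each step is a refinement. It replaces one or two extreme entries by integers strictly between the extremes, so the process stops. The final exponents do not have mixed signs, and boundedness forces them to be nonnegative.

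Now let $\mu_1$ have the largest absolute value. In a refinement $t'$, all $\mu_i/\mu_1$ lie in $\OO_{t'}$. So does $g/\mu_1$, which is not infinitesimal and is therefore a unit.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $x\in\Omega_n$, let $Q\neq0$ be a real polynomial of degree at most $3$, and let $\beta$ be the largest absolute value of a term of $Q$ at $x$. Suppose that
\[
Q_*(c):=\st\bigl(Q(c_1x_1,\dots,c_nx_n)/\beta\bigr)\geq0\quad\text{for all }c\in\RR_{>0}^n .
\]
Then $Q(x)>0$ and $Q(x)\asymp\beta$.
\end{lemma}

\begin{proof}
The function $Q_*$ is a nonzero real polynomial whose terms come from the terms of $Q$ that are $\asymp\beta$ at $x$. Homogenize it to degree $3$ with a variable $c_0$, and put $x_0=1$. Let $c_ic_jc_k$, with $i\leq j\leq k$, occur in $Q_*$. Any other monomial $c_{i'}c_{j'}c_{k'}$ of $Q_*$, with $i'\leq j'\leq k'$, has $i'>i$, $j'>j$ or $k'>k$. Otherwise we would have $x_{i'}x_{j'}x_{k'}\succ x_ix_jx_k$.

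Give $c_l$ the value $1$, $\varepsilon^2$, $\varepsilon^3$ or $\varepsilon^6$ according as $l\leq i$, $i<l\leq j$, $j<l\leq k$ or $l>k$. Then $c_ic_jc_k$ has order at most $5$ in $\varepsilon$, and every other monomial of $Q_*$ has order at least $6$. So the coefficient of $c_ic_jc_k$ is positive. As this holds for every monomial of $Q_*$, we get $Q_*(1,\dots,1)>0$.
\end{proof}

\begin{lemma}\label{lem:blow}
Let $t=(t_1,t_2)$ be a chart and let $g\in\RR(t)$ be bounded. Then $g\in\OO_{t'}$ for some refinement $t'$. If $g$ is also tame, it is monomial in some refinement.
\end{lemma}

\begin{proof}
Order the chart so that $t_2\leq t_1$, replace $t_2$ by $|t_2/t_1-\st(t_2/t_1)|$, and repeat indefinitely. Each step is a refinement and is a quadratic transform of the local ring. The union of an infinite sequence of successive quadratic transforms of two-dimensional regular local rings is a valuation ring of their fraction field \cite[Lemma~12]{Abhyankar}. So $g$ or $1/g$ lies in some $\OO_{t'}$. In the second case $1/g$ is not infinitesimal, hence a unit, and again $g\in\OO_{t'}$.

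If $g$ is tame, apply this also to a bounded quotient $(t_1t_2)^N/g$. Then $g$ divides a monomial element.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $y\in\Omega_2$ be a flag point, and let tameness refer to its flag chart. A nonzero $Q\in\RR[Y_1,Y_2]$ is resolvable at $y$ under either of the following assumptions:
\begin{itemize}
\item[(a)] $Q(y')>0$ for all $y'\sim y$;
\item[(b)] $\deg Q\leq5$, and no value $Q(y')$ with $y'\sim y$ is both negative and tame.
\end{itemize}
\end{lemma}

\begin{proof}
If $Q(y)$ is tame, use Lemma~\ref{lem:blow}. Otherwise $Q=f^eg$, where $f$ is irreducible, $f(y)$ is flat, $e\geq1$, and $g$ is coprime to $f$. Nonzero polynomials in $Y_1$ are tame at $y$. So $f$ involves $Y_2$. Moreover, every $h$ coprime to $f$ is tame at $y$, because the ideal $(f,h)$ contains a nonzero polynomial in $Y_1$. In particular, $g(y)$ and $\partial_2f(y)$ are tame. For $\mu=y_2^N$ with $N$ large, Taylor's formula gives
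\[
f(y_1,y_2\pm\mu)\sim\pm\mu\,\partial_2f(y),\qquad g(y_1,y_2\pm\mu)\sim g(y).
\]
Thus $f$ vanishes at some $y'\sim y$, which excludes (a). Under (b), $e$ must be even, so $\deg f\leq2$.

Since $f(y)$ is flat, the largest terms of $f$ at $y$ cancel. Among the monomials of degree at most $2$, only $y_2$ and $y_1^2$ can have the same magnitude. So, up to a scalar,
\[
f=Y_2-c_0Y_1^2-c_1Y_1Y_2-c_2Y_2^2,\qquad c_0\neq0 .
\]
The infinitesimals $v=y_2/y_1$ and $z=f(y)/y_2$ satisfy
\[
y_1=\frac{v(1-z)}{c_0+c_1v+c_2v^2},\qquad y_2=vy_1,\qquad f(y)=zy_2 .
\]
Hence $(v,|z|)$ is a chart generating $\RR(y)$ in which $y_1,y_2,f(y)$ are monomial. The element $g(y)$ is still tame in this chart, and Lemma~\ref{lem:blow} finishes the proof.
\end{proof}

In the last two lemmas, $t=(t_1,t_2)$ is a chart, $K=\RR(t)$, the element $z\in R$ is a positive infinitesimal that is transcendental over $K$, and $H\in\OO_t[Z]$ is nonzero. We call $c\in K$ a \emph{center} for $H$ if $z-c\preceq z-\rho$ for every root $\rho\in R(\sqrt{-1})$ of $H$.

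\begin{lemma}\label{lem:center}
Suppose that $H(z')\geq0$ for all $z'\in R$ with $z'\sim z$. Then $H$ has a center in each of the following cases:
\begin{itemize}
\item[(a)] $\deg H\leq3$;
\item[(b)] one of the coefficients of $1,Z,Z^2$ in $H$ is not infinitesimal, and $H(z)\succeq z^N$ for some $N$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a root $\rho$ \emph{near} if $\rho\sim z$. Every other root satisfies $z\preceq z-\rho$, so $0$ is a center if no root is near. Nonreal near roots come in conjugate pairs, and near roots in $R$ have even multiplicity.

In case (b), write
\[
H=h\prod_{\rho\preceq1}(Z-\rho)\prod_{\rho\succ1}(1-Z/\rho).
\]
Taking standard parts of the coefficients shows that $h\asymp1$ and that at most two roots are infinitesimal. In both cases we may therefore assume that there are exactly two near roots $a\pm b\sqrt{-1}$, where $b=0$ is allowed. Let $\delta\prec z$ be their distance from $z$. It suffices to find $c\in K$ with $c-a\preceq\delta$.

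(a) If $\deg H=2$, take $c=a$. If $\deg H=3$, let $\rho\in R$ be the third root and put $\kappa=(a-\rho)/3$. Then $\kappa\succeq z\succ b$. The mean of the roots is $a-\kappa\in K$, and $H(a-\kappa+Y)$ is proportional to
\[
Y^3-(3\kappa^2-b^2)Y+2\kappa(\kappa^2+b^2).
\]
These coefficients lie in $K$. Hence so does
\[
c=a-\kappa+\frac{3\kappa(\kappa^2+b^2)}{3\kappa^2-b^2}=a+\frac{4\kappa b^2}{3\kappa^2-b^2},
\]
and $c-a\preceq b\preceq\delta$.

(b) We have $H=((Z-a)^2+b^2)W$, where $W$ has bounded coefficients and $W(0)\asymp1$. Thus $H'(0)\preceq z$, and $H''\asymp1$ at every infinitesimal. The Newton iterates
\[
c_0=0,\qquad c_{j+1}=c_j-H'(c_j)/H''(c_j)
\]
are infinitesimals in $K$ and satisfy $H'(c_{j+1})\preceq H'(c_j)^2$. Some iterate $c$ therefore has $H'(c)\preceq z^N\preceq H(z)\asymp\delta^2$. From
\[
H'(c)=(c-a)\bigl(2W(c)+(c-a)W'(c)\bigr)+b^2W'(c)
\]
we obtain $c-a\preceq\delta^2\preceq\delta$.
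\end{proof}

\begin{lemma}\label{lem:lift}
If $H$ has a center and $H(z)$ is tame, then $t_1,t_2,z$ and $H(z)$ are monomial in some chart generating $K(z)$.
\end{lemma}

\begin{proof}
Suppose that $z$ is flat. Then $H(0)\sim H(z)\succ z$. Make $H(0)$ monomial by Lemma~\ref{lem:blow}, adjoin $z$, and apply Lemma~\ref{lem:dom}.

Suppose that $z$ is tame, and put $J=ZH$. Among $0$ and the given center, let $c$ be the one closer to $z$. Then $c$ is a bounded center for $J$, and $J(z)$ is tame. Expand
\[
J(Z)=\sum_ja_j(Z-c)^j,
\]
where the $a_j\in K$ are bounded. For each root $\rho$ of $J$, both $z-c$ and $c-\rho$ are $\preceq z-\rho$. Multiplying out the factors $(Z-c)+(c-\rho)$ shows that $a_j(z-c)^j\preceq J(z)$ for every $j$.

Choose $\mu=(t_1t_2)^N\preceq J(z)$. By Lemma~\ref{lem:blow}, there is a refinement $t'$ such that $c\in\OO_{t'}$, every $a_j$ that is tame for $t$ is monomial in $t'$, and every other $a_j$ lies in $\mu\OO_{t'}$. Adjoin $z-c$. By Lemma~\ref{lem:dom}, the element $J(z)=zH(z)$ is monomial in a further refinement. Both $z$ and $H(z)$ belong to its local ring, so both are monomial.
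\end{proof}

\end{document}
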